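# The Values at Infinity of Merit Functions for Monotone Complementarity Problems and Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the Fischer-Burmeister merit function and the D-gap function can be along unbounded sequences, when the defining mapping is continuous and monotone on $\Re^n$. The translations of the data that make the problem solvable form a set with convex closure $C$. Up to fixed weights, the infimum of either merit function is the squared distance from the origin to $C$, and its lower limit at infinity is the squared distance to the boundary of $C$. This gives the exact level at which the level sets become unbounded. For a monotone linear complementarity problem, the limit values of the Fischer-Burmeister merit function along stationary sequences are exactly the halved squared distances to the faces of $C$. If such a problem is solvable, then all stationary sequences are minimizing if and only if it remains solvable when its constant vector changes sign.

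**Keywords** Complementarity problems, variational inequalities, merit functions, stationary sequences, level sets.

**AMS Subject Classifications** 90C33, 47H05

## 1 Introduction

A descent method for a nonlinear complementarity problem (NCP) or a variational inequality (VI) may produce a sequence without accumulation points. Following work on convex programs by Auslender and Crouzeix [2], Fukushima and Pang [8] gave sufficient conditions under which such a sequence is minimizing for a merit function when it is stationary, and conversely. They treated the Fischer-Burmeister merit function $\Psi$ and the D-gap function $g_{\alpha\beta}$, and they allowed the problem to have no solution.

Their theory involves several numbers that it does not identify. What is the infimum of the merit function when it is positive? At which level do unbounded sequences first appear? If a stationary sequence is not minimizing, to which values can it lead?

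The earlier results known to us give conditions under which these questions do not arise. The level sets of $\Psi$ and $g_{\alpha\beta}$ are bounded under assumptions such as strong monotonicity; see Geiger and Kanzow [9], Peng and Fukushima [13], and the monograph [6]. Li, Meng and Yang [10] give recent conditions for error bounds. For merely monotone problems, Solodov and Tseng [16] vary the parameters of the D-gap function.

We answer the first two questions for every continuous monotone mapping $F:\Re^n\to\Re^n$ and every nonempty closed convex set $X$. Let $C$ be the closure of the set of pairs $(p,s)$ for which the VI $(X+p,F-s)$ is solvable, and put
$$h(p,s)\equiv\frac{\beta-\alpha}{2}\Big(\|p\|^2+\frac{\|s\|^2}{\alpha\beta}\Big).\tag{1}$$
We show that
$$\inf_x g_{\alpha\beta}(x)=\min_C h,\qquad \liminf_{\|x\|\to\infty}g_{\alpha\beta}(x)=\min_{\operatorname{bd}C}h.$$
For $X=\Re^n_+$, the same formulas hold for $\Psi$ with $\frac12\|\cdot\|^2$ in place of $h$. More precisely, the lower limit in each direction of escape is the minimum over a corresponding face of $C$. We answer the third question for $\Psi$ when $F$ is monotone and affine.

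Some ingredients come from elsewhere. The convexity of $C$ is a case of a theorem of Zălinescu [18]; we derive it again because we also need to describe the normals of $C$. The distance to $\operatorname{bd}C$ is a distance to ill-posedness in the spirit of Renegar [14], restricted to translations. Bauschke, Hare and Moursi [3] repair an unsolvable inclusion by a least translation with $p=s$, and such vectors are used to detect infeasibility in splitting methods [1]. What is new here is the exact relation between $C$, its faces, and the two merit functions.

Section 2 develops the geometry of $C$. It is applied to the NCP in Section 3 and to the VI in Section 4.

All norms are Euclidean, and a minimum over the empty set is $+\infty$. For $w=(p,s)\in\Re^n\times\Re^n$ we write $Jw\equiv(s,p)$ and $\pi(w)\equiv p^Ts=\frac12w^TJw$. The coordinates $i$ and $n+i$ of $\Re^{2n}$ are called *partners*. The partner of $l$ is denoted by $l'$, and $e^l$ is the $l$-th unit vector.

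## 2 Definitions and Background

Unless stated otherwise, $X\subset\Re^n$ is nonempty, closed and convex, and $F:\Re^n\to\Re^n$ is continuous and monotone. The VI $(X,F)$ asks for $x\in X$ with $F(x)^T(y-x)\ge0$ for all $y\in X$. The NCP $(F)$ is the case $X=\Re^n_+$.

Put $z(x)\equiv(x,F(x))$ and $\mathcal G\equiv z(\Re^n)$. For $\varepsilon\ge0$, let $\mathcal N_\varepsilon$ be the set of pairs $(y,v)\in X\times\Re^n$ for which $\min_{\eta\in X}v^T\eta$ is attained and is at least $v^Ty-\varepsilon$. Directly from the definitions,
$$\pi(z-\tilde z)\ge0\quad(z,\tilde z\in\mathcal G),\qquad \pi(b-\tilde b)\le\varepsilon\quad(b\in\mathcal N_\varepsilon,\ \tilde b\in\mathcal N_0).\tag{2}$$
A vector $x$ solves the VI $(X+p,F-s)$ exactly when $z(x)-(p,s)\in\mathcal N_0$. The set of solvable translations and its closure are therefore
$$S\equiv\mathcal G-\mathcal N_0,\qquad C\equiv\operatorname{cl}S.$$
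If $F$ is affine and $X$ is polyhedral, then $S$ is a finite union of polyhedra, so $S=C$.

For $\nu\in\Re^{2n}$, let $C_\nu$ be the set of maximizers of $\nu^Tw$ over $w\in C$. We call $\nu$ a *normal* if $C_\nu\ne\emptyset$, and we let $L$ be the linear span of all normals.

Let $\theta:\Re^n\to\Re_+$ have infimum $\theta_{\inf}$. As in [8], $\{x^k\}$ is *minimizing* if $\theta(x^k)\to\theta_{\inf}$. When $\theta$ is differentiable, $\{x^k\}$ is *stationary* if $\nabla\theta(x^k)\to0$.

**Definition 1** *Let $\nu\in\Re^{2n}$ be a unit vector. A sequence $\{x^k\}$ escapes in the direction $\nu$ if*
$$\|x^k\|\to\infty\quad\text{and}\quad \frac{(F(x^k),x^k)}{\|(F(x^k),x^k)\|}\to\nu.$$
*The infimum of $\liminf_k\theta(x^k)$ over all such sequences is denoted by $\theta_\infty(\nu)$.*

Since the unit sphere is compact,
$$\theta_\infty\equiv\liminf_{\|x\|\to\infty}\theta(x)=\inf_{\|\nu\|=1}\theta_\infty(\nu).\tag{3}$$
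The level set $\{x:\theta(x)\le\lambda\}$ is bounded if $\lambda<\theta_\infty$ and unbounded if $\lambda>\theta_\infty$.

We use three standard facts about monotone operators on a Euclidean space.

- (M1) A monotone operator $T$ is maximal if and only if $I+T$ is onto. Continuous monotone mappings on the whole space are maximal, as are normal cone mappings of nonempty closed convex sets and their inverses [15, Chapter 12].
- (M2) If $T$ is maximal monotone, then $\operatorname{cl}\operatorname{dom}T$ is convex, and $(I+tT)^{-1}$ converges pointwise to the projector onto this set as $t\downarrow0$ [4, Théorème 2.2].
- (M3) The domain of a maximal monotone operator contains the interior of its closure [15, Theorem 12.41].

The following result links escaping sequences with the faces of $C$.

**Proposition 1** *The following statements hold, where $\nu$ is a unit vector.*

*(i) $C$ is convex and $\operatorname{int}C\subset S$. In particular, $\operatorname{bd}C$ is the union of the sets $C_\nu$.*

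*(ii) If $w\in C_\nu$, there are $\{x^k\}$ escaping in the direction $\nu$ and $\{b^k\}\subset\mathcal N_0$ such that $z(x^k)-b^k\to w$.*

*(iii) For each $\varepsilon\ge0$ we have $\mathcal G-\mathcal N_\varepsilon\subset C$. If $\{x^k\}$ escapes in the direction $\nu$, $\{b^k\}\subset\mathcal N_\varepsilon$ and $z(x^k)-b^k\to w$, then $w\in C_\nu$.*

*(iv) $JL\subset L^\perp$, so that $\pi$ vanishes on $L$. The sets $C$ and $C_\nu$ are invariant under translation by $L^\perp$.*

**Proof** Define an operator on $\Re^{2n}$ with domain $S$ by
$$T(w)\equiv\{J(z+b):z\in\mathcal G,\ b\in\mathcal N_0,\ z-b=w\}.$$
For differences $\Delta z$ and $\Delta b$ of points in $\mathcal G$ and $\mathcal N_0$, (2) gives
$$(\Delta z-\Delta b)^TJ(\Delta z+\Delta b)=2\pi(\Delta z)-2\pi(\Delta b)\ge0.$$
Thus $T$ is monotone. For $z=z(x)$ and $b=(y,v)$,
$$z-b+J(z+b)=(\xi-\eta,\xi+\eta),\qquad \xi\equiv x+F(x),\quad\eta\equiv y-v.$$
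Every $\xi\in\Re^n$ occurs, by (M1). Every $\eta$ also occurs: take $y$ to be the projection of $\eta$ onto $X$ and $v=y-\eta$. Hence $I+T$ is onto and $T$ is maximal. Now (M2) and (M3) give (i).

If $w\in C_\nu$, then $w$ is the projection of $w+\nu$ onto $C$. By (M2), $w_t\equiv(I+tT)^{-1}(w+\nu)\to w$ as $t\downarrow0$. There are $x_t\in\Re^n$ and $b_t\in\mathcal N_0$ with
$$w_t=z(x_t)-b_t,\qquad tJ(z(x_t)+b_t)=w+\nu-w_t.$$
It follows that $2tJz(x_t)\to\nu$. Thus $\|z(x_t)\|\to\infty$, and $\|x_t\|\to\infty$ because $F$ is continuous. This proves (ii).

Let $(y,v)\in\mathcal N_\varepsilon$, and let $\hat y$ minimize $v^T\eta$ over $X$. The pairs $(y,0)$ and $(\hat y,v/t)$, $t>0$, belong to $\mathcal N_0$, and
$$(y,v)=\lim_{t\downarrow0}\big[(1-t)(y,0)+t(\hat y,v/t)\big].$$
Since $C$ is closed and convex, the first claim of (iii) follows. For the second, fix $\tilde w=\tilde z-\tilde b$ with $\tilde z\in\mathcal G$ and $\tilde b\in\mathcal N_0$. Put $\Delta^k\equiv z(x^k)-\tilde z$ and $d^k\equiv z(x^k)-b^k-\tilde w$. By (2),
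$$\varepsilon\ge\pi(b^k-\tilde b)=\pi(\Delta^k-d^k)\ge\pi(d^k)-(d^k)^TJ\Delta^k.$$
Dividing by $\|z(x^k)\|$ and letting $k\to\infty$ gives $\nu^T(w-\tilde w)\ge0$. Since $w\in C$, we have $w\in C_\nu$.

For a unit normal $\nu$, the sequences in (ii) satisfy $z(x^k)/\|z(x^k)\|\to J\nu$ and $b^k/\|z(x^k)\|\to J\nu$. The two inequalities in (2), divided by $\|z(x^k)\|^2$, then give $\pi(\nu)\ge0$ and $\pi(\nu)\le0$. The normals form the domain of the inverse of the normal cone mapping of $C$, so their closure is a convex cone by (M1) and (M2). As $\pi$ vanishes on this cone, any two normals satisfy
$$\nu^TJ\tilde\nu=\pi(\nu+\tilde\nu)-\pi(\nu)-\pi(\tilde\nu)=0.$$
Thus $JL\subset L^\perp$. The invariance holds because $C$ is the intersection of its supporting halfspaces. □

The next lemma turns lower limits into stationary sequences. Its first two cases are well known; see [5] for the second.

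**Lemma 1** *Let $\theta:\Re^n\to\Re_+$ be continuously differentiable and let $\lambda$ be finite. There is a stationary sequence with $\theta(x^k)\to\lambda$ in each of the following cases: (a) $\lambda=\theta_{\inf}$; (b) $\lambda=\theta_\infty$; (c) $\lambda=\theta_\infty(\nu)$ and $F$ is globally Lipschitz continuous. In cases (b) and (c), one can take $\|x^k\|\to\infty$.*

**Proof** Consider, respectively, the class of all sequences, of those tending to infinity in norm, and of those escaping in the direction $\nu$. Each class is preserved when every term is moved by at most one; in case (c) this uses the Lipschitz continuity of $F$.

A diagonal choice gives a sequence $\{u^k\}$ in the class with $\theta(u^k)\to\lambda$. The minimum $m_k$ of $\theta$ over the closed unit ball about $u^k$ then also tends to $\lambda$. Put $\varepsilon_k\equiv\theta(u^k)-m_k+1/k$, and let $x^k$ minimize $\theta(x)+\varepsilon_k\|x-u^k\|^2$ over this ball. On the boundary the objective exceeds $\theta(u^k)$, so $x^k$ is interior. Therefore $\|\nabla\theta(x^k)\|\le2\varepsilon_k\to0$ and $m_k\le\theta(x^k)\le\theta(u^k)$. □

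## 3 The NCP

Let $X=\Re^n_+$. With the function $\varphi(a,b)\equiv\sqrt{a^2+b^2}-a-b$ of [7], put
$$\Phi_i(x)\equiv\varphi(x_i,F_i(x)),\qquad\Psi(x)\equiv\tfrac12\|\Phi(x)\|^2.$$
The function $\varphi$ is Lipschitz continuous and vanishes exactly when $\min(a,b)=0$. The function $\Psi$ is continuously differentiable whenever $F$ is. A direct calculation gives, for $\varphi=\varphi(a,b)$,
$$a+\varphi\ge0,\qquad b+\varphi\ge0,\qquad(a+\varphi)(b+\varphi)=\tfrac12\varphi^2.\tag{4}$$
Here $\mathcal N_\varepsilon=\{(y,v)\ge0:y^Tv\le\varepsilon\}$, so Proposition 1(iii) yields
$$C=\operatorname{cl}(\mathcal G-\Re^{2n}_+).\tag{5}$$

We begin with two examples. Let $F$ be a constant vector $q>0$, so that $x=0$ is the only solution. Fix an index set $I$, and let $x^k_i=k$ for $i\in I$ and $x^k_i=0$ otherwise. This sequence is stationary, and $\Psi(x^k)\to\frac12\|q_I\|^2$. On the other hand, $C=\{(p,s):s\le q\}$, and $\|q_I\|$ is the distance from the origin to the face $s_I=q_I$. Up to $2^n$ different values arise in this way.

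Next consider the nonmonotone mapping $F(x)=(x_2-1,x_2)$, whose Jacobian is a $P_0$-matrix. Then $C=\{(p,s):\max(p_2,s_2)-s_1\ge1\}$, and
$$\lim_{k\to\infty}\Psi(k,\tfrac12)=\tfrac18\big(1+(2-\sqrt2)^2\big)<\tfrac14=\tfrac12\operatorname{dist}(0,C)^2.$$
So the $P_0$ property cannot replace monotonicity in the following theorem.

**Theorem 1** *Let $F:\Re^n\to\Re^n$ be continuous and monotone. Let $\bar w=(\bar p,\bar s)$ be the least-norm point of $C$, and let $\delta\equiv\operatorname{dist}(0,\operatorname{bd}C)\in[0,\infty]$.*

*(i) $\Psi_\infty(\nu)=\frac12\operatorname{dist}(0,C_\nu)^2$ for every unit vector $\nu$. Consequently $\Psi_\infty=\frac12\delta^2$.*

*(ii) $\Psi_{\inf}=\frac12\|\bar w\|^2$, and $\{x^k\}$ is minimizing if and only if $\Phi(x^k)\to-(\bar p+\bar s)$.*

*(iii) Suppose also that $F$ is continuously differentiable and that $z(x)>0$ for some $x$. Then $\delta>0$, and every stationary sequence with $\limsup_k\Psi(x^k)<\frac12\delta^2$ is minimizing. If $\delta<\infty$, there is a nonminimizing stationary sequence with $\Psi(x^k)\to\frac12\delta^2$.*

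**Proof** By (4),
$$z(x)+(\Phi(x),\Phi(x))\in\mathcal N_{\Psi(x)}.\tag{6}$$
For $r\in\Re^n$, let $w=(p,s)$ be the orthogonal projection of $(r,r)$ onto $L$. Then $\|w\|^2=(p+s)^Tr$. Also $\|p+s\|=\|w\|$, since $\pi(w)=0$. Hence
$$\|r\|^2=\|w\|^2+\|r-p-s\|^2.\tag{7}$$

Suppose that $\{x^k\}$ escapes in the direction $\nu$ and that $\liminf_k\Psi(x^k)$ is finite. Pass to a subsequence that attains this lower limit and on which $-\Phi(x^k)\to r$. By (6) and Proposition 1(iii), $(r,r)\in C_\nu$. Its projection onto $L$ also lies in $C_\nu$, by Proposition 1(iv). Thus (7) gives $\Psi_\infty(\nu)\ge\frac12\operatorname{dist}(0,C_\nu)^2$.

For the reverse inequality, assume $C_\nu\ne\emptyset$. Let $w$ be its least-norm point, and put $I\equiv\{l:w_l\ne0\}$. By invariance, $w\in L$. All normals are nonnegative by (5), and any two of them satisfy $\hat\nu^TJ\tilde\nu=0$. If $l\in I$, some normal has a positive $l$-th coordinate, so the $l'$-th coordinate of every normal is zero. Thus $e^{l'}\in L^\perp$ and $w_{l'}=0$. For $t>0$ it follows that
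$$w^t\equiv w+t\sum_{l\in I}e^{l'}\in C_\nu.$$
Choose $\{x^k\}$ and $\{b^k\}$ for $w^t$ as in Proposition 1(ii).

We claim that $b^k_l\to0$ for each $l\in I$. Otherwise $b^k_l\ge\eta>0$ on a subsequence. There $b^k_{l'}=0$, so $b^k\pm\eta e^l\in\mathcal N_0$. Parts (iii) and (iv) of Proposition 1 then give $w\pm\eta e^l\in C_\nu$. Since $w$ has least norm in this convex set, $w_l=0$, a contradiction.

Consequently $z_l(x^k)\to w_l$ and $\liminf_kz_{l'}(x^k)\ge t$ for $l\in I$. If neither $i$ nor $n+i$ is in $I$, the distance from $(x^k_i,F_i(x^k))$ to the zero set of $\varphi$ tends to zero, and so $\Phi_i(x^k)\to0$. Since $|\varphi(a,b)+b|\le b^2/(2a)$ for $a>0$, we obtain
$$\Psi_\infty(\nu)\le\frac12\sum_{l\in I}\Big(|w_l|+\frac{w_l^2}{2t}\Big)^2.$$
Letting $t\to\infty$ proves the first formula in (i). The second follows from (3) and Proposition 1(i).

For any $x$, (6) and Proposition 1 show that the projection $w=(p,s)$ of $-(\Phi(x),\Phi(x))$ onto $L$ lies in $C$. By (7),
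$$2\Psi(x)\ge\|\bar w\|^2+\|w-\bar w\|^2+\|\Phi(x)+p+s\|^2.\tag{8}$$
If $0\in\operatorname{int}C$, the NCP is solvable and $\Psi_{\inf}=0$. Otherwise $\bar w\in\operatorname{bd}C$, and (i) gives $\Psi_{\inf}\le\frac12\|\bar w\|^2$. In both cases (8) yields the formula for $\Psi_{\inf}$, and it shows that $\Phi(x^k)\to-(\bar p+\bar s)$ along every minimizing sequence. The converse holds because $\bar w\in L$ implies $\|\bar p+\bar s\|=\|\bar w\|$.

Under the assumptions of (iii), $0\in\operatorname{int}C$ by (5). Thus $\delta>0$ and $\Psi_{\inf}=0$. A stationary sequence with $\limsup_k\Psi(x^k)<\frac12\delta^2$ is bounded by (i). Its accumulation points are stationary points of $\Psi$, and for continuously differentiable monotone $F$ these solve the NCP [9]. The last assertion follows from Lemma 1(b). □

Now let $F(x)=Mx+q$, where $M$ is positive semidefinite but not necessarily symmetric. We denote this problem by LCP $(q,M)$. With $\Gamma\equiv\{(x,Mx):x\in\Re^n\}$, we have
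$$S=C=(0,q)+K,\qquad K\equiv\Gamma-\Re^{2n}_+.$$
The normals are the vectors $\nu\ge0$ orthogonal to $\Gamma$. The nonempty faces of the polyhedron $C$, including $C$ itself, are the corresponding sets
$$C_\nu=\mathcal G-\{b\ge0:\nu^Tb=0\}.\tag{9}$$
In this case the faces account for all stationary sequences.

**Theorem 2** *Let $F(x)=Mx+q$ with $M$ positive semidefinite.*

*(i) $\Psi$ is bounded along every stationary sequence.*

*(ii) A number is an accumulation point of $\{\Psi(x^k)\}$ for some stationary sequence if and only if it equals $\frac12\operatorname{dist}(0,E)^2$ for some nonempty face $E$ of $C$.*

*(iii) Every stationary sequence is minimizing if and only if $\bar w-(0,q)\in K\cap(-K)$. If the LCP $(q,M)$ is solvable, this holds if and only if the LCP $(-q,M)$ is solvable.*

**Proof** Each value in (ii) is the limit of $\Psi$ along a stationary sequence, by Theorem 1 and Lemma 1(a),(c).

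For the converse, write $\Psi(x)=\psi(z(x))$, where $\psi(z)\equiv\frac12\sum_i\varphi(z_i,z_{n+i})^2$. Consider a pair of partners, and put $\varphi\equiv\varphi(z_l,z_{l'})$ and $R\equiv(z_l^2+z_{l'}^2)^{1/2}$. The gradient $w=\nabla\psi(z)$ satisfies
$$w_l=\Big(\frac{z_l}{R}-1\Big)\varphi,\qquad w_lw_{l'}\ge0,\qquad(3-2\sqrt2)\varphi^2\le w_l^2+w_{l'}^2\le8\varphi^2,\tag{10}$$
with $w_l=0$ if $R=0$; compare [8, Proposition 1].

Let $\{x^k\}$ be stationary with $\Psi(x^k)\to\lambda<\infty$, and put $z^k\equiv z(x^k)$. By (4), the coordinates of $z^k$ are bounded below. After passing to a subsequence, we may assume that $\Phi(x^k)$ converges, that $\nabla\psi(z^k)\to w=(p,s)$, and that $z^k_l\to+\infty$ for $l$ in some index set $U$ while the other coordinates stay bounded. Let $U'$ be the set of partners of $U$.

Stationarity gives $p+M^Ts=0$, that is, $w\perp\Gamma$. Hence $p^Ts=-s^TMs\le0$, and (10) shows that $w_lw_{l'}=0$ for all $l$. There are two possibilities for each pair of partners.

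Suppose that $w_l\ne0$, and hence $w_{l'}=0$. By (10), $\varphi$ has a nonzero limit and $z^k_{l'}/R\to1$. Then $z^k_l/R\to0$ and $\varphi/R\to0$. It follows that $R\to\infty$, that $l'\in U$, and that $\varphi\to-w_l$. Moreover,
$$\varphi+z^k_l=\frac{(z^k_l)^2}{R+z^k_{l'}}=o(1)\,z^k_l,$$
so $z^k_l\to w_l$. If instead $w_l=w_{l'}=0$, then $\varphi\to0$ by (10), and $\min(z^k_l,z^k_{l'})\to0$ by (4).

Together, the two cases show that $\lambda=\frac12\|w\|^2$, that $w$ is supported in $U'$, and that
$$\min(z^k_l-w_l,\;z^k_{l'}-w_{l'})\to0\quad\text{for all }l.\tag{11}$$
In particular, $z^k_l\to w_l$ for $l\in U'$, and $U\cap U'=\emptyset$.

We now construct the face. The vectors $z^k-(0,q)\in\Gamma$ are bounded outside $U$. By linear algebra, a bounded sequence in $\Gamma$ agrees with them outside $U$. Subtracting it and taking $k$ large, we obtain $(d,Md)\in\Gamma$ which is positive on $U$ and zero elsewhere. Since $U\cap U'=\emptyset$, we have $d^TMd=0$, and therefore $(M+M^T)d=0$. Thus $\nu\equiv(Md,d)$ is orthogonal to $\Gamma$. It is a normal whose support is $U'$.

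Let $b^k$ be zero on $U'$ and equal to $\max(z^k-w,0)$ elsewhere. By (9) and (11), $z^k-b^k$ lies in $C_\nu$ and tends to $w$. Hence $w\in C_\nu$. Since $w\perp\Gamma$ and $w$ is supported in $U'$, (9) also shows that $w$ is orthogonal to $C_\nu-w$. So $w$ is the least-norm point of $C_\nu$, which proves (ii).

Suppose next that $\tau_k\equiv\|\Phi(x^k)\|\to\infty$ along a stationary sequence, and put $u^k\equiv x^k/\tau_k$. Then $z(x^k)/\tau_k-(u^k,Mu^k)\to0$. Both $\varphi$ and the gradient of $\varphi^2$ are positively homogeneous of degree one and smooth away from the origin, hence globally Lipschitz continuous. It follows that $\{u^k\}$ is stationary for the merit function of the LCP $(0,M)$, with values tending to $\frac12$. This contradicts (ii), because every nonempty face of the cone $K$ contains the origin. Thus (i) holds.

By (i), (ii) and Theorem 1(ii), all stationary sequences are minimizing exactly when every nonempty face of $C$ contains $\bar w$. The smallest such face is $(0,q)+K\cap(-K)$, which gives the first claim of (iii). If the LCP $(q,M)$ is solvable, then $\bar w=0$ and $-(0,q)\in K$. The remaining condition is $(0,q)\in K$, which says that the LCP $(-q,M)$ is solvable. □

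For a monotone LCP, $\Psi_{\inf}$ is thus the value of a convex quadratic program. In the solvable case, the test in Theorem 2(iii) is a linear feasibility problem. The threshold $\Psi_\infty$ is harder to compute. The reduction below is of the kind used for norm maximization by Mangasarian and Shiau [11].

**Corollary 1** *Given a symmetric positive semidefinite integer matrix $M$ and a rational number $\lambda$, with $q=(1,\dots,1)^T$, it is NP-hard to decide whether $\{x:\Psi(x)\le\lambda\}$ is unbounded.*

**Proof** Let $a_1,\dots,a_m$ be positive integers with maximum $A$. The partition problem asks whether the polytope $P\equiv\{t\in[0,1]^m:2a^Tt=\sum_ia_i\}$ contains a $0$-$1$ vector. Let $n=2m$ and $M=B^TB$, where the system $Bd=0$ states that the sums $d_i+d_{m+i}$ are all equal and that $\sum_ia_i(d_i-d_{m+i})=0$.

Since $q>0$, we have $0\in\operatorname{int}C$. The normals are the vectors $(0,d)$ with $d\ge0$ and $Bd=0$. Scale a nonzero $d$ of this kind so that $d_i=t_i$ and $d_{m+i}=1-t_i$ with $t\in P$. As $\delta$ is the least distance from the origin to a supporting hyperplane of $C$,
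$$\delta^2=\min_d\frac{(q^Td)^2}{\|d\|^2}=\min_{t\in P}\frac{m^2}{m-2\sum_it_i(1-t_i)}.$$
If a partition exists, then $\delta^2=m$. Otherwise each vertex of $P$ has exactly one fractional coordinate $t_i$, which is a multiple of $1/(2a_i)$. By concavity, $2\sum_it_i(1-t_i)\ge1/(2A)$ on $P$, so $\delta^2>m+1/(2A)$. By Theorem 1(i), the level set with $\lambda=m/2+1/(4A)$ is unbounded exactly when a partition exists. □

Theorem 2(ii) does not extend to all smooth monotone mappings. For $F(x)=((x_1-x_2)^3+1)(1,-1)^T$, the set $C$ is the halfspace $s_1+s_2\le0$, and both of its nonempty faces contain the origin. Yet $x^k=(k,k)$ is stationary and $\Psi(x^k)\to1$.

## 4 The VI

For $t>0$, let $y_t(x)$ be the maximizer in
$$f_t(x)\equiv\max_{y\in X}\Big(F(x)^T(x-y)-\frac t2\|x-y\|^2\Big).$$
Fix $\beta>\alpha>0$. The D-gap function [12, 17] is $g\equiv g_{\alpha\beta}\equiv f_\alpha-f_\beta$. It is continuously differentiable whenever $F$ is. Put
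$$r_t(x)\equiv x-y_t(x),\qquad v_t(x)\equiv F(x)-t\,r_t(x).$$
The optimality condition for $y_t(x)$ says that $(y_t(x),v_t(x))\in\mathcal N_0$.

We compare $g$ with the positive definite quadratic form
$$Q(p,s)\equiv\frac\beta2\|p\|^2-p^Ts+\frac1{2\alpha}\|s\|^2,$$
and then compare $Q$ with the form $h$ in (1).

**Lemma 2** *(i) $g(x)\le Q(z(x)-b)$ for all $x\in\Re^n$ and $b\in\mathcal N_0$.*

*(ii) Let $w(x)\equiv(r_\beta(x),\alpha r_\alpha(x))$ and $D(x)\equiv v_\alpha(x)^T(y_\beta(x)-y_\alpha(x))\ge0$. Then*
$$g(x)=Q(w(x))+D(x),\qquad z(x)-w(x)\in\mathcal N_{D(x)}.$$

*(iii) Let $E$ be $C$ or a nonempty set $C_\nu$, and let $(p,s)$ minimize $h$ over $E$. Then $(p+s/\beta,\,s+\alpha p)$ minimizes $Q$ over $E$, the two minima are equal, and $p^Ts=0$.*

**Proof** Let $b=(y,v)\in\mathcal N_0$ and $(p,s)=z(x)-b$. Then $f_\beta(x)\ge F(x)^Tp-\frac\beta2\|p\|^2$. For every $\eta\in X$,
$$F(x)^T(x-\eta)-\frac\alpha2\|x-\eta\|^2\le v^T(x-\eta)+\frac{\|s\|^2}{2\alpha}\le v^Tp+\frac{\|s\|^2}{2\alpha}.$$
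Maximizing over $\eta$ and subtracting gives (i).

For (ii), we omit the argument $x$. We have $z-w=(y_\beta,v_\alpha)$, which lies in $\mathcal N_D$ because $y_\alpha$ minimizes $v_\alpha^T\eta$ over $X$. Substituting $F=v_\alpha+\alpha r_\alpha$ gives
$$f_\alpha=v_\alpha^Tr_\alpha+\frac\alpha2\|r_\alpha\|^2,\qquad f_\beta=v_\alpha^Tr_\beta+\alpha r_\alpha^Tr_\beta-\frac\beta2\|r_\beta\|^2.$$
The difference is $Q(w)+D$.

For (iii), put $w\equiv(p,s)$ and $\tilde w\equiv(p+s/\beta,s+\alpha p)$. Since $E+L^\perp=E$, we have $\nabla h(w)\in L$. By Proposition 1(iv), $p^Ts=0$ and
$$\tilde w-w=\frac{\alpha}{\beta-\alpha}J\nabla h(w)\in L^\perp.$$
Thus $\tilde w\in E$. A direct calculation gives $\nabla Q(\tilde w)=\nabla h(w)$. For $u\in E$, therefore,
$$\nabla Q(\tilde w)^T(u-\tilde w)=\nabla h(w)^T(u-w)\ge0,$$
so $\tilde w$ minimizes $Q$ over $E$. Finally, $2Q(\tilde w)=\nabla h(w)^T\tilde w=\nabla h(w)^Tw=2h(w)$. □

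**Theorem 3** *Let $X\subset\Re^n$ be nonempty, closed and convex, let $F:\Re^n\to\Re^n$ be continuous and monotone, and let $\beta>\alpha>0$. Let $\bar w=(\bar p,\bar s)$ minimize $h$ over $C$.*

*(i) $g_\infty(\nu)=\min_{C_\nu}h$ for every unit vector $\nu$, and $g_\infty=\min_{\operatorname{bd}C}h$. In particular, all level sets of $g$ are bounded if and only if the VI $(X+p,F-s)$ is solvable for all $(p,s)$.*

*(ii) $g_{\inf}=h(\bar w)$, and $\{x^k\}$ is minimizing if and only if*
$$r_\alpha(x^k)\to\bar p+\bar s/\alpha\quad\text{and}\quad r_\beta(x^k)\to\bar p+\bar s/\beta.\tag{12}$$

*(iii) The global minimizers of $g$ are exactly the solutions of the VI $(X+\bar p+\bar s/\beta,\ F-\bar s-\alpha\bar p)$. They form a convex set, which is nonempty if $F$ is affine and $X$ is polyhedral.*

*(iv) Suppose also that $F$ is continuously differentiable with a bounded Jacobian. For every unit normal $\nu$, some stationary sequence satisfies $\|x^k\|\to\infty$ and $g(x^k)\to\min_{C_\nu}h$. Hence all stationary sequences can be minimizing only if $C-\bar w$ is a cone.*

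**Proof** Proposition 1(ii) and Lemma 2(i) give $g_\infty(\nu)\le\min_{C_\nu}Q$. Conversely, suppose that $\{x^k\}$ escapes in the direction $\nu$ and $g(x^k)\to\lambda<\infty$. By Lemma 2(ii), $\{w(x^k)\}$ and $\{D(x^k)\}$ are bounded. Any accumulation point $w$ of $\{w(x^k)\}$ lies in $C_\nu$ by Proposition 1(iii), and $\lambda\ge Q(w)$. Thus $g_\infty(\nu)=\min_{C_\nu}Q$. Lemma 2(iii) and (3) now give both formulas in (i). Moreover, $g_\infty=\infty$ exactly when $C=\Re^{2n}$, which is equivalent to $S=\Re^{2n}$ by Proposition 1(i).

Let $\tilde w\equiv(\bar p+\bar s/\beta,\bar s+\alpha\bar p)$, the minimizer of $Q$ over $C$. Lemma 2(i) gives $g_{\inf}\le\inf_SQ=Q(\tilde w)=h(\bar w)$. On the other hand, $w(x)\in C$ by Proposition 1(iii), so
$$g(x)=Q(w(x))+D(x)\ge h(\bar w)+Q(w(x)-\tilde w)+D(x).\tag{13}$$
Hence $g_{\inf}=h(\bar w)$, and $w(x^k)\to\tilde w$ along every minimizing sequence. This is (12). Conversely, since $v_\beta^T(y_\beta-y_\alpha)\le0$,
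$$0\le D\le(v_\alpha-v_\beta)^T(y_\beta-y_\alpha)=(\beta r_\beta-\alpha r_\alpha)^T(r_\alpha-r_\beta).$$
Under (12), the right side tends to a multiple of $\bar p^T\bar s=0$. Therefore $g(x^k)\to Q(\tilde w)$, which proves (ii).

If $g(x)=g_{\inf}$, then (13) gives $w(x)=\tilde w$ and $D(x)=0$, so $z(x)-\tilde w\in\mathcal N_0$. The reverse implication follows from Lemma 2(i). This identifies the minimizers with the solution set of a continuous monotone VI, which is convex. In the affine polyhedral case, $\tilde w\in C=S$. Thus (iii) holds.

The first assertion of (iv) follows from (i) and Lemma 1(c). If all stationary sequences are minimizing, then every nonempty $C_\nu$ contains $\bar w$, by uniqueness of the minimizer of $h$. Every supporting hyperplane of $C$ then passes through $\bar w$, so $C-\bar w$ is a cone. □

The criterion for bounded level sets in Theorem 3(i) does not depend on $\alpha$ and $\beta$. It holds when $X$ is bounded or $F$ is strongly monotone, with no Lipschitz assumption.

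Part (ii) says what a minimizing sequence computes when $g_{\inf}>0$. The two limits in (12) determine $(\bar p,\bar s)$, so the residuals identify the smallest translation, measured by $h$, that brings the problem into the closure of the solvable ones.

We have not determined all limit values of stationary sequences for the D-gap function. Theorem 3(iv) gives only a necessary condition for all such sequences to be minimizing.
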